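# Ground State Entropy of the Random $K$-SAT Model at and above the Threshold, for Large $K$

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of optimal assignments of a random $K$-SAT formula with $N$ variables and $\alpha N$ clauses is studied at and beyond the satisfiability threshold $\alpha_c$. Fix $\zeta\in(0,1)$. For $K\ge K_0(\zeta)$ and $\alpha_c\le\alpha\le2^{(2-\zeta)K}$, we prove that this number is $\exp(Ns(\alpha)+o(N))$ with high probability, where $s(\alpha)$ is the zero temperature limit of the thermodynamic entropy. The limits $N\to\infty$ and $T\to0$ therefore commute in this range. The ground state entropy is continuous there, including across the threshold, as Monasson and Zecchina asserted on numerical grounds. The jump in the number of solutions is computed: when clauses are added one by one, the last satisfiable formula has $\exp(Ns(\alpha_c)+o(N))$ solutions, with $s(\alpha_c)\sim2^{-K-1}\ln2$ as $K\to\infty$. In the same range, a uniformly chosen optimal assignment has a local limit.

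## I. INTRODUCTION

In their study of random $K$-SAT, Monasson and Zecchina [1] gave the central role to the ground state entropy, the logarithm per variable of the number of assignments that violate the fewest clauses. They predicted that exponentially many solutions disappear at once at the threshold. They also stated, from simulations for $K=2$, that the degeneracy of the lowest level passes continuously through the transition. Above the threshold they computed it for $K=1$.

Much of their program is now rigorous, and the limiting free energy and ground state energy are known at all densities. These results give only an upper bound on the number of optimal assignments. A calculation that sends $N\to\infty$ before $T\to0$ counts all assignments within $o(N)$ of the optimum, and these can be far more numerous than the optimal ones. This is the classical difficulty with the third law of thermodynamics [2].

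For instance, take the clauses $\bar y_1$, $y_{i+1}\Rightarrow y_i$ and $x_i\Rightarrow y_i$ on $2n$ variables. They have one solution, while more than $2^n$ assignments violate a single clause. A spin glass presents a further difficulty. Many distant clusters have nearly the same energy, and the winner is selected by corrections that the energy density does not see.

We resolve both difficulties for large $K$ by showing that *every* nearly optimal assignment lies in a cluster of the same entropy. There are two main steps. An interpolation bound, valid for all $K$, confines the local statistics of all nearly optimal assignments to the exact ties of one reference model on a tree. For large $K$, these ties are then shown to consist of finite rearrangements. Above the threshold, the order parameter does not have to be computed.

Section **II** recalls known results and states the theorems. Sections **III** and **IV** contain the arguments valid for all $K$. The threshold is treated in Section **V**, and the unsatisfiable phase in Sections **VI** and **VII**. Section **VIII** describes what remains open.

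## II. THE MODEL, KNOWN RESULTS AND STATEMENT OF THE THEOREMS

The formula $\Phi$ has a Poisson number of clauses with mean $\alpha N$. Each clause consists of $K$ independent uniform literals. For $\sigma\in\{\pm1\}^N$, let $H(\sigma)$ be the number of violated clauses. Write $Z_0(\Phi)$ for the number of minimizers of $H$, and set
$$\mathcal O_\varepsilon=\{\sigma:H(\sigma)\le\min H+\varepsilon N\}.$$
An *edit* adds or deletes one $K$-clause. The abbreviation whp means with probability tending to one as $N\to\infty$.

We use the following results.

- The limits $e(\alpha)=\lim N^{-1}\min H$ and $\varphi(\alpha,\beta)=\lim N^{-1}\ln\sum_\sigma e^{-\beta H(\sigma)}$ exist in probability and in mean [3]. Both are given by the Mézard–Parisi formula [4,5], although our proofs need only their existence.
- For large $K$ the threshold $\alpha_c$ exists, lies in $[2^K\ln2-2,\,2^K\ln2]$, and equals the survey propagation prediction [6]. The precise statement is recalled in Section V. For $\alpha>\alpha_c$ one has $e(\alpha)>0$ [5, Theorem 1.1]. By continuity, $e(\alpha_c)=0$.
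- Put $a=\alpha2^{-K}$ and $h(\rho)=1-\rho+\rho\ln\rho$. There is $\delta_K=CK2^{-K/2}$ such that, for $0\le\rho<1$, the inequality $ah(\rho)<(1-\delta_K)\ln2$ implies $e(\alpha)\le\rho a$ [7, Theorem 1].

The number of solutions is known for $K=2$ [8], and for $K\ge3$ in the Gibbs uniqueness region [9]. For large $K$ it is known up to the condensation point, which lies strictly below $\alpha_c$ [10]. The closest results beyond condensation concern regular NAE-SAT. Sly, Sun and Zhang [11] counted its solutions in the satisfiable phase. Bartha, Sun and Zhang [12] showed that the one-step formula for its ground state energy fails at densities of order $4^K/K^3$, and related this to the percolation of free variables. We know of no earlier determination of $Z_0$ for $K$-SAT with $K\ge3$ and $\alpha\ge\alpha_c$.

The function $\varphi+\beta e$ is nonnegative, convex and decreasing in $\beta$. Its limit
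$$s(\alpha)=\lim_{\beta\to\infty}\,[\varphi(\alpha,\beta)+\beta e(\alpha)]\tag{1}$$
is therefore also the limit of the entropy $\varphi-\beta\,\partial_\beta\varphi$.

**Theorem 1.** *Fix $\zeta\in(0,1)$. Let $K\ge K_0(\zeta)$ and $\alpha_c\le\alpha\le2^{(2-\zeta)K}$. For every $\eta>0$,*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P\Big(\big|N^{-1}\ln Z_0(\Phi')-s(\alpha)\big|>\eta\ \text{ for some }\Phi'\text{ within }\varepsilon N\text{ edits of }\Phi\Big)=0.\tag{2}$$

Since the edits are arbitrary, (2) has three immediate consequences in this range.

1. The model of [1] has $M$ clauses, each on distinct variables. If $M/N\to\alpha$, it can be coupled with $\Phi$ using $o(N)$ edits. Hence $N^{-1}\ln Z_0\to s(\alpha)$ in probability in that model too. Isolated variables show that $s(\alpha)>0$.
2. Formulas of nearby densities differ by few edits. Hence $s$ is continuous on the interval, and the entropy of the solutions tends to $s(\alpha_c)$ as the density increases to $\alpha_c$.
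3. If clauses arrive one at a time, the last satisfiable formula has $\alpha_cN+o(N)$ clauses. It therefore has $\exp(Ns(\alpha_c)+o(N))$ solutions whp.

**Theorem 2.** *For large $K$, the entropy jump $s(\alpha_c)$ is given by formula (8) below, evaluated with the survey propagation law of Section V. As $K\to\infty$,*
$$s(\alpha_c)=(1+o(1))\,2^{-K-1}\ln2 .$$

To describe the ground states we use three-valued patterns, as in the theory of survey propagation [13,6]. A *pattern* $\xi\in\{+1,-1,*\}^N$ defines a subcube, in which the starred variables are arbitrary. A clause is *live* if it has no true literal on an unstarred variable. Two stars are adjacent if they share a live clause, and this divides the stars into *components*. On the subcube,
$$H(\sigma)=\text{const}+\sum_CH_C(\sigma_C),\tag{3}$$
where $H_C$ counts the violated live clauses meeting the component $C$. Let $\omega(C)$ be the number of minimizers of $H_C$.

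Given $\sigma$ and an integer $L$, define the pattern $\xi^L(\sigma)$ as follows. Put a star at $v$ if $v$ belongs to a set of at most $L$ variables, connected through the clauses of $\Phi$, whose reversal leaves $H$ unchanged. Otherwise keep $\sigma_v$.

**Theorem 3.** *Let $K$ and $\alpha$ be as in Theorem 1.*

*(a) The formula, rooted at a uniform variable and marked with a uniform optimal assignment, converges locally in law.*

*(b) Let $\eta>0$, and take $L$ large, then $\varepsilon$ small, then $N$ large. With probability at least $1-\eta$, the patterns $\xi^L(\sigma)$, $\sigma\in\mathcal O_\varepsilon$, are covered by $e^{\eta N}$ Hamming balls of radius $\eta N$.*

## III. CAVITY STATES AND AN INTERPOLATION BOUND FOR ALL $K$

Two variables in a common clause are at distance one. The ball $B_R(v)$ consists of the variables within distance $R$ of $v$ and the clauses meeting a variable at distance less than $R$. It converges in law to the random tree $T_R$. In this tree each variable of depth less than $R$ has Poisson$(K\alpha)$ child clauses, each with $K-1$ new variables and uniform signs. The variables of depth $R$ are called leaves. Let $n_R$ be the mean number of variables of $T_R$.

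A *cavity state* $g$ is a random family of finite functions $g_A$ on $\{\pm1\}^A$, indexed by the finite subsets $A$ of a countable set of *sites*. Each $g_A$ has minimum zero, $g_A$ is the minimum of $g_B$ over the other coordinates when $A\subset B$, and the law is exchangeable. One should read $g_A$ as the energy needed to impose values on $A$ in a very large system.

For a function $F$ of finitely many sites, put
$$\mathcal L(F)=\mathbb E\min(g+F).$$
Any auxiliary variables of $F$ are minimized over, and any randomness of $F$ is averaged. Let $g^F$ be the family induced by $g+F-\min(g+F)$ on the unused sites, which we call *fresh*. To *attach* a variable is to join it to fresh sites by Poisson$(K\alpha)$ clauses with uniform signs.

Give each violated clause a penalty $\Lambda$. We take $\Lambda=1$, and also allow $\Lambda=\infty$ when $e(\alpha)=0$. The state is *admissible* if it has the following three properties.

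- **(A1)** For every finite-valued $F$, the state $g^F$ has the law of $g$.
- **(A2)** After a new variable is attached, the normalized family induced on that variable and the fresh sites has the law of $g$.
- **(A3)** The mean cost $d$ of attaching a new variable and the mean cost $d'$ of one clause on fresh sites are finite, and $d-(K-1)\alpha d'\ge e(\alpha)$.

These are zero temperature analogues of Panchenko's invariant spin distributions [14]. By (A1), $\mathcal L$ is additive over finite-valued functions of disjoint sets of sites. Identify the leaves of a tree with sites. Applying (A2) to one variable at a time gives
$$\mathcal L(\Lambda H_{T_{R+1}})=n_R\,d.\tag{4}$$
The set of *ties* $\mathcal M_R$ is the set of assignments of $T_R$ that minimize $g+\Lambda H_{T_R}$.

For random quantities $Y$ depending on $N$ and $\varepsilon$, we write $Y\lesssim c$ when $\limsup_{\varepsilon\to0}\limsup_N\mathbb EY/N\le c$.

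**Proposition 4.** *Let $K\ge2$, let $R\ge1$, and let $g$ be admissible.**Let $f_v(\sigma)$ be a fixed bounded function of $B_R(v)$ and of the restriction of $\sigma$ to it, and write $f$ for the same function at the root of the tree. Let $y,y_1,y_2,\dots$ be i.i.d., integrable, and independent of everything else. Then*
$$\max_{\sigma\in\mathcal O_\varepsilon}\sum_vy_vf_v(\sigma)\ \lesssim\ \mathbb E\max_{\tau\in\mathcal M_{R+1}}yf(\tau).\tag{5}$$

*Proof.* We use the interpolation of Guerra, Franz–Leone and Panchenko–Talagrand [15], at zero temperature as in [3]. The observable depends on the formula, which ordinarily prevents interpolation. We therefore insert it only on a sparse set of balls, and leave their clauses untouched.

Fix $t>0$ and $\delta>0$, with $1/\delta$ an integer. Take a finite penalty $\theta$, equal to $1$ if $\Lambda=1$, and let $d_\theta,d'_\theta$ be the corresponding costs.

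Call the first $\lfloor\delta N\rfloor$ variables *seeds*. Let $I$ be the set of variables at distance less than $R$ from a seed, and reveal all clauses meeting $I$. With $p=1-|I|/N$, the unrevealed clauses form a Poisson family of mean $\alpha Np^K$ on the complement of $I$. A seed is *good* if its $R$-ball is a tree disjoint from the balls of the other seeds. Let $H_0$ be $\theta$ times the number of violated revealed clauses, minus $t\sum_{v\text{ good}}y_vf_v$.

For $w\in[0,1]$, add to $H_0+g$ three Poisson families of clauses with penalty $\theta$:

- clauses on the complement of $I$, with mean $w\alpha Np^K$;
- clauses with one literal there and $K-1$ literals on fresh sites, with mean $(1-w)K\alpha Np$;
- clauses on fresh sites, with mean $w(K-1)\alpha N$.

One more clause raises the minimum by $\min(\theta,c_1,\dots,c_K)$, where $c_j$ is the cost of making its $j$th literal true. Let $X_u$ be the frequency of literals of cost greater than $u$ outside $I$. Let $Y_u$ be the same frequency on fresh sites, which exists by de Finetti's theorem. The derivative in $w$ of the mean minimum is
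$$\alpha N\,\mathbb E\int_0^\theta\big[(pX_u)^K-KpX_uY_u^{K-1}+(K-1)Y_u^K\big]\,du\ \ge\ 0 .$$

At $w=1$, by (A1), the third family contributes $(K-1)\alpha Nd'_\theta$. At $w=0$, every variable outside $I$ is attached, and the mean minimum is a sum over disjoint pieces.

Each variable outside all the balls contributes $d_\theta$. On average there are at least $(1-\delta n_R)N$ of these. Each good ball becomes a tree of depth $R+1$. The other pieces contribute nonnegative amounts.

Given any fixed tree as its ball, a seed is good with probability $1-O(\delta)$. Dominated convergence therefore gives
$$\liminf_N\frac1N\mathbb E\min\Big(\theta H-t\sum_{v\le\delta N}y_vf_v\Big)\ge(1-\delta n_R)d_\theta-(K-1)\alpha d'_\theta+\delta\,\mathcal L(\theta H_{T_{R+1}}-tyf)-o(\delta).$$
The error is uniform in $\theta$. Indeed, the dominating variable $\min(g+\Lambda H_{T_{R+1}})+t|y|\sup|f|$ is integrable by (4).

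On $\mathcal O_\varepsilon$ we have $\theta H\le\theta\min H+\theta\varepsilon N$, and $\theta e(\alpha)=e(\alpha)$ for both choices of $\Lambda$. Send $\varepsilon\to0$, and then $\theta\to\infty$ if $\Lambda=\infty$. By (A3) and (4),
$$\max_{\mathcal O_\varepsilon}\sum_{v\le\delta N}y_vf_v\ \lesssim\ \frac\delta t\Big[\mathcal L(\Lambda H_{T_{R+1}})-\mathcal L(\Lambda H_{T_{R+1}}-tyf)\Big]+o(\delta).$$
Sum this bound over the $1/\delta$ blocks of variables. Let $\delta\to0$, and then $t\to0$. The difference quotient converges to the right side of (5). ∎

## IV. COUNTING GROUND STATES WHEN THE TIES ARE LOCAL

The *pattern of* $\mathcal M_R$ has a star at each variable that is not constant on $\mathcal M_R$, and the common value elsewhere. Let $p(r,L)$ be the upper limit, as $R\to\infty$, of the probability that this pattern has a component with more than $L$ variables that comes within distance $r$ of the root. We call the state *localized* if
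$$\lim_{L\to\infty}p(r,L)=0\qquad\text{for every }r.\tag{6}$$

Suppose that there is no such component and that $R>r+L$. Then, within distance $r$ of the root,
$$\xi^L(\tau)\text{ equals the pattern of }\mathcal M_R,\quad\text{for every }\tau\in\mathcal M_R.\tag{7}$$
To see this, note that the components in question contain no leaves. By (3), a tie minimizes $H_C$ on each of them, and any minimizer can be substituted. Thus every star lies in a subset of its component that can be reversed at no cost. The connected parts of this subset have additive, nonnegative costs, so each part has cost zero. Conversely, a reversal of cost zero that avoids the leaves produces another tie.

**Proposition 5.** *Let $K\ge2$, and suppose that a localized admissible state exists at density $\alpha$. Then (2) and both conclusions of Theorem 3 hold. Moreover,*
$$s(\alpha)=\lim_{R\to\infty}\mathbb E\Big[\mathbf 1\{\text{the root is a star}\}\,\frac{\ln\omega(C)}{|C|}\Big],\tag{8}$$
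*where $C$ is the component of the root in the pattern of $\mathcal M_R$.*

*Proof.* Take $\ell\le L$. For the pattern $\xi^L(\sigma)$, let $A(\sigma)$ be the sum of $\ln\omega(C)$ over the components with at most $\ell$ variables. Let $B(\sigma)$ be the number of stars in larger components.

Both are sums over $v$ of local functions with values in $[0,1]$. Apply Proposition 4 with $y=\pm1$, and then with Gaussian $y$, coding a star by $0$. Using (7) and letting $R\to\infty$, we get
$$\max_{\mathcal O_\varepsilon}A-\min_{\mathcal O_\varepsilon}A\lesssim p(\ell,L),\qquad\max_{\mathcal O_\varepsilon}B\lesssim p(0,\ell)+p(\ell,L),\tag{9}$$
$$\max_{\sigma\in\mathcal O_\varepsilon}\sum_vy_v\xi^L_v(\sigma)\lesssim2p(0,L).\tag{10}$$

**(I) There are few patterns.** Fix a small $x>0$. Among the patterns $\xi^L(\sigma)$ with $\sigma\in\mathcal O_\varepsilon$, choose a maximal family $\mathcal F$ with mutual distances at least $xN$. The Gaussian width of these patterns is at most $N$. Sudakov's inequality and (10) therefore give
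$$\ln|\mathcal F|\lesssim Cp(0,L)/x.\tag{11}$$
This proves Theorem 3(b).

**(II) Upper bound.** Since the degrees have Poisson tails, whp any $xN$ variables meet at most $\gamma N$ clauses, where $\gamma=\gamma(x)\to0$ as $x\to0$. Changing at most $xN$ coordinates thus moves any $\sigma\in\mathcal O_\varepsilon$ to a point of $\mathcal O_{\varepsilon+\gamma}$ in one of the subcubes of $\mathcal F$.

Energies are integers. By (3), such a point fails to minimize $H_C$ on at most $(\varepsilon+\gamma)N$ components. With $\mathcal H$ the binary entropy, it follows that whp
$$\ln|\mathcal O_\varepsilon|\le\ln|\mathcal F|+\max_{\mathcal O_\varepsilon}A+\max_{\mathcal O_\varepsilon}B+N\big[\mathcal H(x)+\mathcal H(\varepsilon+\gamma)+\ell(\varepsilon+\gamma)\big].\tag{12}$$

**(III) Lower bound.** Let $\Phi'$ be within $\varepsilon N/2$ edits of $\Phi$. All its optimal assignments lie in $\mathcal O_\varepsilon$. Take one of them, $\sigma$, and form $\xi^L(\sigma)$ in $\Phi$.

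At most $K\varepsilon N$ components meet an edited clause. On every other component, $\sigma$ minimizes $H_C$. Substituting minimizers independently on these components keeps the assignment exactly optimal for $\Phi'$. Hence
$$\min_{\mathcal O_\varepsilon}A-K\ell\varepsilon N\le\ln Z_0(\Phi')\le\ln|\mathcal O_\varepsilon|.\tag{13}$$

**(IV) The limit.** Combine (9) and (11)–(13), sending $L\to\infty$, then $x\to0$, then $\ell\to\infty$. This gives
$$\ln|\mathcal O_\varepsilon|-\min_{\Phi'}\ln Z_0(\Phi')\lesssim0 .$$

Put $Y_\beta=\ln\sum_\sigma e^{-\beta(H(\sigma)-\min H)}$. We always have $\ln|\mathcal O_\varepsilon|\le Y_\beta+\beta\varepsilon N$. For $\beta\varepsilon\ge\ln2$ we also have $Y_\beta\le\ln|\mathcal O_\varepsilon|+\ln2$. So $N^{-1}\ln|\mathcal O_\varepsilon|$ tends to $s(\alpha)$ in probability as $N\to\infty$ and then $\varepsilon\to0$. This proves (2).

By (5) and (7), for $R\to\infty$ the expectation in (8) approximates the means of $\min A/N$ and $\max A/N$ to within $p(0,\ell)+p(\ell,L)$. This proves (8).

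**(V) The local limit.** Let $f$ be a bounded observable of radius $r_0$. For $r>r_0$, let $\bar f(\sigma)$ be its average over the assignments that minimize $H$ subject to agreeing with $\sigma$ outside the $r$-ball. Under the uniform law on optimal assignments, $f$ and $\bar f$ have the same mean.

The local function $\bar f$ is constant on $\mathcal M_R$ whenever all components meeting the $r_0$-ball lie inside the $r$-ball. By (6), this has probability tending to one as $r\to\infty$. Proposition 4, applied to $\pm\bar f$, shows that the upper and lower limits of the mean of $f$ coincide. ∎

It remains to construct localized admissible states.

## V. THE CASE $\alpha=\alpha_c$

Let $\mu$ be a law on $[0,1)$. Let $\Pi^+,\Pi^-$ be independent copies of
$$\prod_{i\le D}\Big(1-\prod_{j=1}^{K-1}\eta_{ij}\Big),$$
where $D$ is Poisson$(K\alpha/2)$ and the $\eta_{ij}$ are i.i.d. with law $\mu$. With $z=\Pi^++\Pi^--\Pi^+\Pi^-$, define the random *survey*
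$$\eta^\pm=\Pi^\mp(1-\Pi^\pm)/z,\qquad\eta^*=\Pi^+\Pi^-/z.\tag{14}$$

Ding, Sly and Sun [6] prove the following for large $K$. Starting from $\delta_{1/2}$, the iteration that replaces $\mu$ by the law of $\eta^+$ converges to a fixed point. At $\alpha=\alpha_c$, this fixed point satisfies
$$\mathbb E\ln z=(K-1)\alpha\,\mathbb E\ln(1-\eta_1\cdots\eta_K),\tag{15}$$
and both sides are finite.

**Size of the surveys.** Let $m_1,m_2$ be the first two moments of $\mu$. Suppose that $0\le1-2m_1\le2^{1-K}$ and $m_2\le0.3$, as is true initially. Then
$$\mathbb E\Pi^\pm=e^{-K\alpha m_1^{K-1}/2}=(1+o(1))2^{-K},\qquad\frac{\mathbb E(\Pi^\pm)^2}{(\mathbb E\Pi^\pm)^2}=e^{K\alpha m_2^{K-1}/2}=1+o(1).$$
Hence $2^K\Pi^\pm\to1$ in $L^2$ as $K\to\infty$, uniformly in such $\mu$. So $\eta^+\to1/2$ in probability. Since $\eta^*\le\Pi^+$, we also obtain
$$\mathbb E\eta^*=(1+o(1))2^{-K-1}.\tag{16}$$
The two moment bounds are therefore preserved by the iteration, and all these estimates hold at the fixed point.

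**The state.** Let $(E_\gamma)$ be a Poisson process on $\mathbb R$ with intensity $e^xdx$, as in Ruelle's construction [16]. Give the sites independent surveys. For each $\gamma$, draw a pattern $w^\gamma$ from these surveys, independently at each site. Define
$$g_A(\tau)=\min\{E_\gamma:\tau\text{ lies in the subcube of }w^\gamma\text{ on }A\}-\min_\gamma E_\gamma .$$
This is finite because $\eta^*>0$.

For a cost $F$, let $F(w)$ be its minimum on the subcube of $w$. Given the surveys, the points $E_\gamma+F(w^\gamma)$ form the same Poisson process translated by $-\ln\mathbb E_we^{-F(w)}$. Their marks are reweighted by $e^{-F(w)}$, and the marks on fresh sites keep their law. This proves (A1).

Take $\Lambda=\infty$. After attachment, the allowed values of the new variable have exactly the survey (14), which proves (A2). Finally, $d=-\mathbb E\ln z$ and $d'=-\mathbb E\ln(1-\eta_1\cdots\eta_K)$, so (A3) follows from (15).

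The minimizing $\gamma$ is almost surely unique, so the ties have an explicit description. Draw surveys on the leaves of $T_R$. Given these, draw a leaf pattern conditioned on being extendable to a solution. Then $\mathcal M_R$ is the set of all such extensions.

**Localization.** Consider a downward path $v_0,\dots,v_{r+k}$ from the root, with $r+k<R$. Call it *open* if $v_r,\dots,v_{r+k}$ are stars and its last $k$ clauses are live.

Each subtree hanging from a clause that meets the path forces its top variable to $+1$, forces it to $-1$, or leaves it free. These outcomes are drawn from independent surveys (14), conditioned on the existence of a compatible assignment of the path.

For a path assignment $\tau$, let $\mathcal S_\tau$ be the event that it is compatible. For any event $\mathcal E$, given the surveys,
$$\mathbb P\Big(\mathcal E\,\Big|\,\bigcup_\tau\mathcal S_\tau\Big)\le\sum_\tau\mathbb P(\mathcal E\mid\mathcal S_\tau).$$
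Under $\mathcal S_\tau$, different clauses are independent, and the clauses satisfied by $\tau$ are unconditioned.

If $v_i$ is a star, none of its side clauses satisfied by $\tau$ forces it. This has mean probability $\mathbb E\Pi^+\le2^{1-K}$. If a path clause is live, none of its $K-2$ other literals is forced to be true. Conditioning on $\mathcal S_\tau$ can only lower this probability, so its mean is at most $(1-m_1)^{K-2}\le2^{3-K}$.

Each variable has on average at most $K^2\alpha$ children. The mean number of open paths is thus at most
$$2^{2-K}(2K^2\alpha)^r\,(32K^22^{-K})^k.\tag{17}$$
If there is no open path, every component meeting the $r$-ball lies in $T_{r+k}$. This proves (6), so Proposition 5 applies at $\alpha_c$.

The root is a star with probability $\mathbb E\eta^*$. By (17) with $r=0$ and $k=1$, it lies in a component of size at least two with probability $O(K^24^{-K})$. A component of size one has $\omega(C)=2$. Formulas (8) and (16) now give Theorem 2.

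## VI. SOFT SETS AROUND A GROUND STATE FOR LARGE $K$

Above the threshold we will build the state from finite systems. We first need a bound on the rearrangements of their ground states. Throughout, $\alpha_c\le\alpha\le2^{(2-\zeta)K}$, and estimates in $K$ are uniform on this range.

Define $\rho\in(0,1)$ and $x_0$ by
$$ah(\rho)=(1-2\delta_K)\ln2,\qquad x_0=K^{-6}a^{-1/2}.$$
By [7], $e(\alpha)<\rho a$. We will use the inequalities
$$\tfrac12(1-\rho)^2\le h(\rho)\le2(1-\sqrt\rho)^2.\tag{18}$$
The first follows from $h''\ge1$. For the second, $2(1-t)^2-h(t^2)$ vanishes at $t=1$ and has derivative $-4h(t)\le0$.

**Lemma 6.** *Whp, no two assignments with $H\le\rho aN$ have Hamming distance in $[x_0N,(1/2-\zeta/4)N]$.*

This is a first moment estimate of the kind introduced in [17]. It is proved in the Appendix.

Fix $\sigma$ and a set $U$ of variables. Liveness and components of $U$ refer to the pattern obtained from $\sigma$ by starring $U$. For $v\in U$, we count three kinds of live clause containing $v$:

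- $S_v$ counts those whose only literal on $U$ is a true literal of $v$;
- $V_v$ counts those whose only literal on $U$ is a false literal of $v$;
- $M_v$ counts those with at least two literals on $U$. We call these clauses *multiple*.

Call $U$ *soft* if
$$|S_v-V_v|\le M_v+2\qquad\text{for all }v\in U.\tag{19}$$

When $U$ is enlarged, a clause that leaves $S_v$ or $V_v$ enters $M_v$, and no clause leaves $M_v$ or enters $S_v$ or $V_v$. The inequality at $v$ is therefore preserved, and unions of soft sets are soft. Each component of a soft set is a connected soft set, since its counts are unchanged.

Suppose that $\tau$ differs from $\sigma$ exactly on $U$, and that reversing $v\in U$ does not lower $H$ at either assignment. The two energy changes are within $M_v$ of $S_v-V_v$ and of $V_v-S_v$ respectively. Hence
$$|S_v-V_v|\le M_v.\tag{20}$$

**Lemma 7.** *Let $W$ be any fixed real function on $\{\pm1\}^N$, and let $\sigma^*$ be the lexicographically first minimizer of $H+W$. For $1\le\ell\le x_0N$,*
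$$\mathbb E\Big[\mathbf 1\{H(\sigma^*)\le\rho aN\}\cdot\#\{\text{connected soft sets of size }\ell\text{ for }\sigma^*\}\Big]\le C_KN2^{-\ell}.$$

*Proof.* The idea is to fix the values on $U$, which makes the clauses they satisfy independent of the optimum. The violated clauses are then controlled by comparison with randomly chosen variables.

Put $x=\ell/N$, $m=\lceil\sqrt K\,\rceil$ and $\mu=K\rho a(1+3x_0)$.

**(I) Comparison variables.** Fix $U$ of size $\ell$. Choose $U'$ uniformly among the sets of size $m\ell$ disjoint from $U$. Let $\widetilde U=U\cup U'$ and $\tilde x=(m+1)x$. From now on, $S_v,V_v,M_v$ refer to $\widetilde U$. If $U$ is soft, (19) still holds on $U$.

If $H(\sigma^*)\le\rho aN$, the mean over $U'$ of $\sum_{v\in U'}V_v$ is at most $m\ell K\rho a/(1-x)$. By Markov's inequality,
$$\sum_{v\in U'}V_v\le m\ell\mu\tag{21}$$
holds with probability at least $x_0/2$. At the price of a factor $C_K$, we may therefore fix $U'$ and impose (21).

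At the price of a further factor $2^{(m+1)\ell}$, fix the values on $\widetilde U$. Replace $\sigma^*$ by the first minimizer $\hat\sigma$ among the assignments with these values. The two coincide when $\sigma^*$ takes the prescribed values.

The assignment $\hat\sigma$ depends only on the clauses not satisfied by the fixed values, and only through their literals outside $\widetilde U$. This has two consequences.

- The $S_v$ are independent Poisson variables of mean $\lambda=Ka(1-\tilde x)^{K-1}$, independent of the $V_v$.
- Given their sum, the $V_v$, $v\in\widetilde U$, are uniformly multinomial.

**(II) Parameters.** Set
$$b=\sqrt{K\ln2/2}-2K^{1/3},\qquad\sqrt{\bar\nu}=\sqrt\lambda-b,\qquad\kappa=\sqrt{\lambda/\bar\nu},$$
$$q=\max(1,K^6ax),\qquad z=\kappa e^{1/q}.$$
We have $\sqrt\lambda=\sqrt{Ka}-o(1)$ and $\sqrt\mu=\sqrt{K\rho a}+o(1)$. By (18),
$$\sqrt{\bar\nu}\ge\sqrt\mu+K^{1/3}.\tag{22}$$
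It follows that $1<\kappa\le\sqrt K$ and $1-1/\kappa=b/\sqrt\lambda\le a^{-1/2}$. Hence $z\le e\sqrt K$, and
$$ax(z^2-1)\le ax\,(2K/\sqrt a+7K/q)\le9K^{-5}.\tag{23}$$

Let $J$ be the total number of literals on $\widetilde U$ in multiple clauses. The indicator that (19) holds on $U$ is at most
$$z^{2\ell}\,z^J\prod_{v\in U}z^{-|S_v-V_v|}.\tag{24}$$

**(III) Multiple clauses.** Condition on $\hat\sigma$ and on all clauses other than its multiple ones. The multiple clauses satisfied by $\hat\sigma$ do not affect the minimization. Deleting a clause violated by $\hat\sigma$ keeps it the first minimizer. The conditioning event is therefore decreasing in the multiple clauses. By Harris's inequality, any increasing function of these clauses has conditional mean at most its mean under the original Poisson law.

Under that law, the number of live clauses with $j$ literals on $\widetilde U$ has mean at most $aN(2K\tilde x)^j/j!$. Since $2K\tilde xz\le1$, (23) gives
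$$\ln\mathbb Ez^J\le CaNK^2\tilde x^2(z^2-1)\le\ell.\tag{25}$$

We also need this bound with the increasing event that the multiple clauses connect $U$. Tilting by $z^J$ leaves a Poisson family. In it, the mean number of multiple clauses containing $j+1$ specified variables of $U$ is at most
$$e\,aN(2Kz/N)^{j+1}\le(CK^3a/N)^j.$$

A connected set can be explored using distinct clauses, each of which joins a reached variable to a group of new ones. The exploration is encoded by a labelled plane tree whose children are divided into consecutive groups. There are at most $8^\ell\ell!$ such objects. Thus
$$\mathbb E\big[z^J;\ U\text{ connected}\big]\le(8e)^\ell\,\ell!\,(CK^3a/N)^{\ell-1}.\tag{26}$$

**(IV) The remaining clauses.** Condition on $\sum_{v\in\widetilde U}V_v=\nu|\widetilde U|$.

If $\nu>\bar\nu$, the binomial Chernoff bound and (22) show that (21) has probability at most
$$\exp\big(-m\ell(\sqrt\nu-\sqrt\mu)^2\big)\le e^{-\ell K^{7/6}}.$$

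If $\nu\le\bar\nu$, replace the multinomial law by independent Poisson$(\nu)$ variables. By Stirling's formula this costs at most a factor $C_K\sqrt\ell$. For independent Poisson variables $S,V$ with means $\lambda,\nu$,
$$\mathbb E\kappa^{V-S}=\exp\big(\lambda(1/\kappa-1)+\nu(\kappa-1)\big)\le e^{-b^2}.$$
After tilting by $\kappa^{V-S}$, the variable $S$ is Poisson$(\lambda/\kappa)$, whose atoms are at most $\sqrt{\kappa/\lambda}$. So $\mathbb P(S-V=k)\le\kappa^ke^{-b^2}\sqrt{\kappa/\lambda}$ for every integer $k$, and
$$\mathbb Ez^{-|S-V|}\le(1+2q)\,e^{-b^2}\sqrt{\kappa/\lambda}.$$

In both cases, the mean of the product in (24), restricted to (21), is at most
$$C_K\big(e^{o(K)}\,q\,2^{-K/2}a^{-1/2}\big)^\ell.\tag{27}$$
The factors $z^{2\ell}$ and $2^{(m+1)\ell}$ can be absorbed in $e^{o(K)\ell}$.

**(V) Summation over $U$.** If $x\ge1/a$, then $q=K^6ax$. We use (25), (27) and $\binom N\ell\le(e/x)^\ell$. If $x<1/a$, then $q\le K^6$. We use (26), (27) and $\binom N\ell\ell!\le N^\ell$. Either way, the total is at most
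$$C_KN\big(e^{o(K)}\,2^{-K/2}\sqrt a\,\big)^\ell\le C_KN\big(2^{-\zeta K/2+o(K)}\big)^\ell.$$
This proves the lemma. ∎

Let $U^*$ be the union of all soft sets for $\sigma^*$ of size at most $x_0N$. Equivalently, it is the union of the connected ones.

**Corollary 8.** *Suppose that $H(\sigma^*)\le\rho aN$ whp. Then the mean fraction of variables in components of $U^*$ of size greater than $L$ is at most $C_K2^{-L/2}+o(1)$ as $N\to\infty$.*

*Proof.* Whp all degrees are at most $\ln N$, and no connected soft set has size between $\ln^2N$ and $x_0N$. Build $U^*$ by adding connected soft sets one at a time. If all components have size below $\ln^2N$, the next addition creates a component of size $O(\ln^5N)$. This component is soft, so its size is again below $\ln^2N$. All components of $U^*$ are therefore covered by Lemma 7. Multiply its bound by $\ell$ and sum over $\ell>L$. ∎

## VII. THE CASE $\alpha>\alpha_c$

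**(I) Construction of an admissible state.** We use the cavity scheme of Aizenman, Sims and Starr [18], with a Poisson perturbation of the type used in [14].

Enumerate the rational-valued functions of finitely many spins as $F_1,F_2,\dots$. For an integer $c$, let $W$ be the sum, over $j\le c$, of Poisson$(c)$ copies of $F_j$ placed on independent uniform variables. Let $P$ be the set of variables used, and put $G=H+W$.

For fixed $c$ we have $N^{-1}\mathbb E\min G\to e(\alpha)$. Hence there are infinitely many $N$ for which
$$\mathbb E\min G_N-\mathbb E\min G_{N-1}\ge e(\alpha)-1/c.\tag{28}$$
Choose such an $N=N_c$, so large that $\mathbb E(|P|+\max|W|)^2\le\ln N$. Limits below are taken along this sequence.

Sample i.i.d. uniform variables as sites, and record the increase in $\min G$ needed to impose values on them. Whp a sampled variable avoids $P$, and then changing it costs at most its degree. These arrays are therefore tight. The same holds after deleting any fixed number $k$ of variables with their clauses. Pass to a subsequence on which all the arrays converge, to states $g^{(k)}$, and set $g=g^{(0)}$.

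Adding one more copy of $F_j$ changes the law of $W$ by $O(c^{-1/2})$ in total variation. So every $g^{(k)}$ satisfies (A1), first for rational $F$ and then by continuity.

Restoring a deleted variable amounts to attaching it. By (A1), this does not change the law on the other sites, so all the $g^{(k)}$ have the same law. The restored variable is exchangeable with the sampled ones, which gives (A2) with $\Lambda=1$.

Up to errors that vanish in the limit, both systems in (28) are obtained from the system with one variable deleted. The first is obtained by attaching a variable, and the second by adding Poisson$((K-1)\alpha)$ clauses. So (28) gives (A3).

The same deletion, applied to the interior of a ball, gives one more fact. Consider the $R$-ball of a uniform variable, together with the cost of imposing each assignment on it. This pair converges in law to
$$\big(T_R,\ g+H_{T_R}-\min(g+H_{T_R})\big).\tag{29}$$

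**(II) The zero set of $g$ is a product.** Take a finite set of sites $A$ and a site $i\notin A$. Let $\mathcal Z$ be the zero set of $g_A$. Let $\mathcal Z^+$ be the part of $\mathcal Z$ that extends to a zero with value $+1$ at $i$. If this part is empty, put $\mathcal Z^+=\mathcal Z$.

Apply (A1) to $F=t\,\mathbf 1\{\tau_i=-1\}$. Almost surely, the zero set of $g^F_A$ equals $\mathcal Z^+$ for all small $t>0$. So $\mathcal Z^+$ has the same law as $\mathcal Z$. It is also a subset of $\mathcal Z$, so the two are equal almost surely.

The same argument applies to the value $-1$. Hence the zero set of $g$ is a product, in which each site is either *frozen* to one value or free. Let $X$ be the frequency of frozen sites, which may be random.

**(III) More than half of the sites are frozen.** Add $j$ clauses on fresh sites. If $X=0$, they cost nothing. In the finite system, a cost below one forces every new minimizer to satisfy all $j$ clauses.

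The number of clauses is Poisson, so the added clauses are asymptotically indistinguishable from $j$ uniformly chosen clauses of $\Phi$. A minimizer violates a fraction $e(\alpha)/\alpha+o(1)$ of all the clauses. Hence $\mathbb P(X=0)\le(1-e(\alpha)/\alpha)^j$ for every $j$. Since $e(\alpha)>0$, we get $X>0$ almost surely.

Next attach a new variable $v$. For a value $\tau=\pm1$, let $g^\tau$ be the state obtained by adding only the clauses not satisfied by $v=\tau$, with their literal on $v$ removed. By (A1) it has the law of $g$. Write $X^\tau$ for its frozen frequency.

If $v$ is frozen to $\tau$, the new system has frozen frequency $X^\tau$. Moreover, some clause satisfied by $v=\tau$ must have all its other literals frozen to false in $g^\tau$. Otherwise the product structure would provide a zero of $g^\tau$ satisfying all these clauses without $v$, and $v$ could be reversed at no cost.

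Given $X^\tau$, the mean number of such clauses is $Ka(X^\tau)^{K-1}$. Summing over $\tau$ and using (A2), we get, for every $u$,
$$\mathbb E[X;\,X\le u]\le2Ka\,\mathbb E[X^{K-1};\,X\le u].$$
It follows that, almost surely,
$$X\ge(2Ka)^{-1/(K-2)}\ge(1-o(1))\,2^{\zeta-1}>\tfrac12+\tfrac\zeta4 .\tag{30}$$

**(IV) Localization.** Let $\sigma^*$ be the first minimizer of $G$. For $0<t<1$, let
$$\mathcal N_t=\{\sigma:G(\sigma)<\min G+t\}.$$

Suppose that two elements of $\mathcal N_t$ differ on at least $(1/2-\zeta/4)N$ variables. At each of these variables, both values can be imposed at cost at most $t$. Sample $k$ sites and take the limit along our sequence. Then let $t\to0$ and $k\to\infty$. By (30), the probability of this event tends to zero.

Whp all elements of $\mathcal N_t$ have $H\le\rho aN$. By Lemma 6, they then all lie within distance $x_0N$ of $\sigma^*$, except with a limiting probability that vanishes as $t\to0$.

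Let $D$ be the set on which such an element differs from $\sigma^*$. Reversing a variable outside $P$ changes $G$ by an integer, so it cannot lower $H$ at any point of $\mathcal N_t$. Thus (20) holds at each $v\in D\setminus P$.

Whp no variable outside $P$ lies in two clauses meeting $P$. Removing $P$ from $D$ then raises $|S_v-V_v|-M_v$ by at most two. So $D\setminus P$ is soft, and every element of $\mathcal N_t$ agrees with $\sigma^*$ outside $U^*\cup P$.

Whp the $R$-ball of a uniform variable avoids $P$. Use a coupling in which the convergence (29) is almost sure. Each tie in $\mathcal M_R$ is then eventually the restriction of an element of $\mathcal N_t$. Outside the exceptional events above, every component of the pattern of $\mathcal M_R$ is therefore contained in a component of $U^*$.

Apply Corollary 8 conditionally on $W$. The size of an $r$-ball has bounded second moment, so the Cauchy–Schwarz inequality, followed by $t\to0$, gives
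$$p(r,L)\le C_{K,r}\,2^{-L/4}.$$
The state is localized. Proposition 5, together with Section V, now proves Theorems 1 and 3. ∎

## VIII. CONCLUSION AND PERSPECTIVES

For large $K$ and $\alpha_c\le\alpha\le2^{(2-\zeta)K}$, the exact degeneracy of the ground state has a limiting rate. This rate is the zero temperature limit of the entropy, and it comes from finite rearrangements. All nearly optimal clusters have the same entropy per variable. This is why the ground state entropy stays continuous when the solutions disappear.

The theorems do not cover small $K$, in particular $K=2$ and $K=3$, or densities of order $4^K$ and beyond. Propositions 4 and 5 hold for all $K\ge2$, and so does the construction of an admissible state in Section VII. Large $K$ is used for localization, and for the input from [6] at the threshold.

The upper limit on $\alpha$ comes from requiring $2^{-K/2}\sqrt a$ to be small. Its exponent agrees with the scale at which free variables are expected to percolate in the related model of [12]. Beyond that scale, formula (8) should not be expected to hold, and we do not know whether the limits $N\to\infty$ and $T\to0$ still commute.

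## APPENDIX: PROOF OF LEMMA 6

Take two assignments at distance $xN$, and put $u=(1-x)^K$. The numbers of clauses violated by both, by the first only, and by the second only are independent Poisson variables. Their means are $auN$, $a(1-u)N$ and $a(1-u)N$.

For $0<z\le1$, Chernoff's bound shows that both energies are at most $\rho aN$ with probability at most $e^{-aNQ(z)}$, where
$$Q(z)=u(1-z^2)+2(1-u)(1-z)+2\rho\ln z .$$
By (18),
$$Q(\sqrt\rho)=h(\rho)+(1-u)(1-\sqrt\rho)^2\ge h(\rho)\Big(1+\frac{1-u}2\Big),$$
$$Q(\rho)=2h(\rho)-u(1-\rho)^2\ge2h(\rho)(1-u).$$

There are at most $2^Ne^{N\mathcal H(x)}$ pairs. With $z=\sqrt\rho$, the mean number of pairs of low energy has exponential rate at most
$$\mathcal H(x)-\tfrac12(1-u)\ln2+4\delta_K.\tag{31}$$

For $x_0\le x\le K^{-2}$, we have $1-u\ge(K-1)x$ and
$$\mathcal H(x)\le x\ln(e/x_0)\le x\big[\tfrac12(1-\zeta)K\ln2+6\ln K+1\big].$$
So (31) is at most $-\zeta Kx/4+4\delta_K$. This is negative, because $x_0\ge K^{-6}2^{-(1-\zeta)K/2}$.

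For $K^{-2}\le x\le K^{-1/2}$, we have $1-u\ge\frac12\min(Kx,1)$ and $\mathcal H(x)\le3x\ln K=o(1-u)$. So (31) is again negative.

For $K^{-1/2}\le x\le1/2-\zeta/4$, we have $u\le e^{-\sqrt K}$. The choice $z=\rho$ gives a rate at most $\mathcal H(1/2-\zeta/4)-\ln2+o(1)<0$.

A union bound over the distances completes the proof. ∎
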